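# Untruncated Random Projection Collocation Can Converge to the Wrong Spectrum: A Sharp Oversampling Threshold for Fourier Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct a stable partial differential equation (PDE) on which the weight-space shift-invert eigensolver for physics-informed random projection neural networks (PI-RPNNs), run in exact arithmetic and without truncation, converges to an unstable spectrum. The linearized operator is $(a^2+x^2)\partial_x^2+x\partial_x$ on $[-1,1]$ with Dirichlet conditions. All its eigenvalues are negative.

We use $N$ sine and cosine features, with frequencies drawn from any continuous law of finite mean, and $M\ge N$ equispaced points with $N/M\to\gamma>0$. There is an explicit threshold $a_*(\gamma)$. Above it, the computed eigenvalues converge almost surely to the true ones. Below it, they converge almost surely to $0,1,4,9,\dots$, the spectrum of a backward heat operator, and no true eigenvalue is approximated. This holds for every real shift outside the two spectra. Since $a_*(\gamma)\sim\gamma/2$ as $\gamma\to0$, no fixed oversampling ratio works for the whole family.

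For logistic features, the same threshold holds when the slopes shrink sufficiently fast. For a fixed uniform slope law, $\gamma>1$, small $a$ and a graded quasi-uniform grid, we prove that eigenvalues near the false ones appear with high probability for most shifts in a prescribed interval.

*Keywords:* Stability analysis · Random projection neural networks · Least-squares collocation · Spurious eigenvalues · Runge phenomenon

## 1. Introduction

Random projection neural networks fix their hidden layer by sampling and train only the output weights. Combined with collocation and continuation, they provide an inexpensive way to trace branches of steady states of nonlinear PDEs [2]. Fabiani, Kavousanakis, Siettos and Kevrekidis (2026) [1] extended this approach to linear stability, by applying a shift-invert Arnoldi method to a rectangular pencil in weight space.

The method of [1] is supported by two theoretical results: an associated square pencil is almost surely regular, and the singular values of the collocation matrix decay exponentially. Spurious eigenvalues are attributed there to the truncation of small singular values, and the remaining finite eigenvalues are interpreted as physical. It is natural to ask whether these results can be strengthened to a convergence theorem.

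The available theory does not settle this. Ming and Yu [4, 5] proved spectral convergence of random Fourier feature eigenvalues, but for the Galerkin formulation. Linghu and Wang [6] obtained well-conditioned collocation systems by adapting the points to the operator. Hashemi, Nakatsukasa and Trefethen [7] demonstrated accurate rectangular eigensolvers, including on oversampled equispaced grids, and left guarantees open.

In this work we show that no general convergence theorem is possible for the untruncated method with bounded oversampling. For one explicit family of diffusion operators, with Fourier features and equispaced points, we determine the limit of the computed spectrum on both sides of a sharp threshold (Proposition 1). On the wrong side, the shifted matrix has full rank and the eigenvalues settle on real, simple limits. These limits belong to a different boundary value problem, posed on a segment of the imaginary axis. We then treat logistic features, first with small slopes (Corollary 2) and then with a fixed slope law, $N>M$ and a graded grid (Proposition 3).

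The closest earlier results concern the Runge phenomenon [8]. Its least-squares version was studied by Boyd and Xu [9], the underlying growth of polynomials by Rakhmanov [10], and the resulting instability by Platte, Trefethen and Kuijlaars [11]. Wu [12] recently showed that exact equispaced collocation on an extended domain can strongly amplify data errors. These works concern divergence and ill-conditioning. Spurious eigenvalues are also familiar in radial basis function collocation [13] and in finite elements [14]. Moreover, polynomial differentiation matrices *without* boundary conditions reproduce the eigenvalues of polynomial eigenfunctions, as observed by Calogero [15]. Here the boundary conditions may be imposed exactly, yet the whole limiting spectrum is replaced. We know of no earlier result of this kind.

Section 2 recalls the solver, Section 3 states the results, Section 4 gives a concrete case, and Section 5 discusses the limitations. The appendices contain the complete proofs.

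### Notation

There are $N$ features and $M=m+2$ collocation points $-1=x_0<\dots<x_{m+1}=1$. Matrices and vectors are bold, $|\cdot|$ is the Euclidean norm, and $D=d/dx$. The constant $C$ may change from line to line.

## 2. Preliminaries on Random Projection Neural Networks

A network is a linear combination of fixed features $\psi_1,\dots,\psi_N$, whose complex span we denote by $V$. We consider two families.

*Fourier features* [3] are $\cos\alpha_jx$ and $\sin\alpha_jx$ for $1\le j\le N/2$. When the $|\alpha_j|$ are distinct and nonzero, they span

$$V=\ker\prod_{j=1}^{N/2}(D^2+\alpha_j^2).\tag{1}$$

We use (1), with any real basis, for arbitrary real frequencies. Zero frequencies give the polynomials of degree less than $N$.

*Logistic features* are

$$\psi_j(x)=\psi(\alpha_j(x-c_j)),\qquad \psi(z)=\frac1{1+e^{-z}},\qquad \alpha_j\sim\mathcal U(-\alpha_U,\alpha_U),\quad c_j\sim\mathcal U(-1,1),\tag{2}$$

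with all parameters independent.

Let $\mathcal L$ be a linearized operator with Dirichlet conditions. Let $\mathbf A_\lambda$ be the $M\times N$ matrix with entries $((\mathcal L-\lambda)\psi_j)(x_i)$ in the interior rows and $\psi_j(\pm1)$ in the boundary rows. In the notation of [1],

$$\mathbf A_\lambda=\mathbf J_w-\lambda\mathbf B\mathbf\Psi,$$

where $\mathbf\Psi=[\psi_j(x_i)]$ and $\mathbf B$ sets the boundary rows to zero.

For a real shift $\sigma$, the *computed eigenvalues* are the numbers $\sigma+1/\theta$, where $\theta$ runs over the nonzero eigenvalues of $\mathbf A_\sigma^\dagger\mathbf B\mathbf\Psi$. Throughout, $\dagger$ is the exact pseudo-inverse, as in the regularity result of [1]. If $\mathbf A_\sigma$ has full rank, the formulas for $\mathbf A_\sigma^\dagger$ show that the computed eigenvalues are the zeros, with multiplicity, of

$$\chi(\lambda)=\det(\mathbf A_\sigma^\top\mathbf A_\lambda)\quad(M\ge N),\qquad \chi(\lambda)=\det(\mathbf A_\lambda\mathbf A_\sigma^\top)\quad(M\le N).\tag{3}$$

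For $M\ge N$ they do not depend on the choice of basis of $V$.

**Definition 2.1.** The computed spectrum *converges* to a discrete set $\Sigma$ if every disc whose boundary avoids $\Sigma$ eventually contains as many computed eigenvalues, counted with multiplicity, as points of $\Sigma$.

## 3. Methods and Main Results

### 3.1 Problem setting

For $a>0$, consider the Allen–Cahn type equation

$$u_t=\mathcal Lu+\mu u-u^3,\qquad u(\pm1)=0,\qquad \mathcal L=(a^2+x^2)D^2+xD.\tag{4}$$

The substitution $x=a\sinh s$ turns $\mathcal L$ into $\partial_s^2$ on $[-S,S]$, where $S=\operatorname{arsinh}(1/a)$. Its physical spectrum is therefore

$$\Sigma_{\rm ph}=\Big\{-\Big(\frac{j\pi}{2S}\Big)^2:\ j\ge1\Big\}.$$

For $\mu\le0$, the energy estimate in the variable $s$ shows that $u=0$ is globally stable. The network represents this steady state exactly, so any error comes from the eigenvalue computation.

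The substitution $x=\mathrm ia\cos\phi$ turns $\mathcal L$ into $-\partial_\phi^2$ on $[0,\pi]$. Functions holomorphic at $\pm\mathrm ia$ satisfy Neumann conditions in $\phi$. This backward heat operator has the spectrum

$$\Sigma_{\rm gh}=\{k^2:\ k\ge0\},$$

which we call the *ghost spectrum*.

We state the results for $\mu=0$. For general $\mu$, replace $\sigma$ by $\sigma-\mu$ and add $\mu$ to all eigenvalues.

### 3.2 The sharp oversampling threshold

For $0\le t\le1$, define

$$E(t)=\int_0^t\operatorname{arsinh}\frac{\theta}{\sqrt{1-\theta^2}}\,d\theta,\qquad I(t)=\int_0^t\operatorname{arsinh}\frac{a}{\sqrt{1-\theta^2}}\,d\theta .\tag{5}$$

For $0<\gamma\le1$, let $a_*(\gamma)$ be the unique $a$ for which $I(\gamma)=E(\gamma)$. Comparing the integrands gives $0<a_*(\gamma)<\gamma$. Implicit differentiation then shows that $a_*$ is increasing, and expansion at zero gives $a_*(\gamma)\sim\gamma/2$.

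**Proposition 1 (Limit of the computed spectrum).** *Let $N\to\infty$ through even integers, and assume the following.*

1. *There are $M=M(N)\ge N$ equispaced points, $N/M\to\gamma\in(0,1]$, and $a\ne a_*(\gamma)$.*
2. *The shift $\sigma$ is real, fixed, and outside $\Sigma_{\rm ph}\cup\Sigma_{\rm gh}$.*
3. *The space $V$ is given by (1), with $\sum_j\alpha_j^2=o(N^2)$.*

*Then $\mathbf A_\sigma$ has full column rank for all large $N$, and the computed spectrum converges*

- *(a) to $\Sigma_{\rm gh}$ if $a<a_*(\gamma)$;*
- *(b) to $\Sigma_{\rm ph}$ if $a>a_*(\gamma)$.*

Assumption 3 holds almost surely for an i.i.d. sequence with $\mathbb E|\alpha_1|<\infty$, because $\max_j|\alpha_j|=o(N)$ and $\sum_j|\alpha_j|=O(N)$.

*Sketch of the proof.* The boundary value of an entire function is a combination of two integrals of its residual, one over $[0,1]$ and one over $[0,\mathrm ia]$. The coefficient of the first vanishes at ghost eigenvalues, and that of the second vanishes at physical eigenvalues. Relative to the grid norm of the residual, the two integrals have norms about $e^{mE(\gamma)}$ and $e^{mI(\gamma)}$. The larger one determines the limit. Appendix A gives the complete argument. ∎

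**Remark 3.1.** The conclusion is unchanged if both boundary rows are multiplied by any weight $w_N\ge1$. This only replaces the factor $2$ in (13) and (15) by $2w_N^2$. Thus stronger enforcement of the boundary conditions does not help.

### 3.3 Logistic features

**Corollary 2 (Small slopes).** *Under Assumptions 1 and 2 of Proposition 1, there are numbers $\bar\alpha_N>0$ such that its conclusions hold almost surely for the features (2), for any prescribed slope bounds $0<\alpha_U(N)\le\bar\alpha_N$.*

The proof, in Appendix A, gives no rate for $\bar\alpha_N$. The next result needs no smallness of the slopes. It uses the grid that is uniform in the natural coordinate $s$:

$$x_i=a\sinh s_i,\qquad s_i=S\Big(\frac{2i}{m+1}-1\Big).\tag{6}$$

Its mesh ratio is at most $\cosh S$, so it is quasi-uniform, as assumed in [1].

**Proposition 3 (Fixed sampling law).** *Fix $\alpha_U>0$, $\gamma>1$, $\Lambda>1$, $\eta\in(0,1)$ and an integer $K\ge0$. There is $a_0>0$ such that the following holds for every $0<a\le a_0$.*

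*Use the features (2) and the grid (6), with $N/M\to\gamma$. For all large $M$, with probability at least $1-e^{-M}$, every $\sigma\in[-\Lambda,\Lambda]$ outside a random set of length at most $\eta$ has these two properties:*

1. *$\mathbf A_\sigma$ has full row rank.*
2. *There is a computed eigenvalue within distance $\eta$ of each of $0,1,4,\dots,K^2$.*

*Sketch of the proof.* A quadrature rule on the grid gives an almost exact left null vector of $\mathbf A_{k^2}$. With high probability, it is far from being a null vector to first order in $\lambda$. The volume spanned by the rows of $\mathbf A_\lambda$ therefore nearly vanishes at $k^2$. For most shifts this forces a nearby zero of $\chi$. Appendix B gives the complete argument. ∎

## 4. Case Study: A Stable Allen–Cahn Equation

Take $a=1/5$, so that the diffusivity is proportional to $1+25x^2$. Then

$$I(1/2)\le\frac15\arcsin\frac12=\frac\pi{30}<\frac18\le E(1/2).$$

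Since $a_*$ is increasing, case (a) of Proposition 1 applies to every limiting ratio $1\le M/N\le2$. The one-dimensional experiments in [1] use ratios close to these two endpoints. Evaluating (5) gives $a_*(1/2)\approx0.253$ and $a_*(1)\approx0.5255$. The latter is the height of the classical Runge region.

With $\mu=-1/2$ and the shift $\sigma=1$ used in [1], the closed formulas give:

| | First four eigenvalues |
|---|---|
| PDE (4) | $-0.96,\ -2.35,\ -4.65,\ -7.88$ |
| Limit of the computation | $-0.5,\ +0.5,\ +3.5,\ +8.5$ |

The PDE has no unstable mode, while the number of computed unstable modes tends to infinity. For small $a$, convergence to the physical spectrum requires a limiting ratio $M/N$ of at least $(1+o(1))/(2a)$.

When $M=N$, the false eigenpairs solve a regular square pencil with zero collocation residual. Each is eventually simple, and hence real by conjugation symmetry. The Crandall–Rabinowitz theorem [19] then gives branches of nonzero solutions of the nonlinear collocation system, bifurcating at values $\mu\to-k^2$. The PDE has no nonzero steady state near these values.

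For the features and grid of Proposition 3, choose $K^2>\Lambda$ and $a\le a_0$, and keep the shift equal to $1$. With high probability, the computed spectrum contains an unstable eigenvalue for every $\mu\in[1-\Lambda,0]$ outside a set of length $\eta$.

## 5. Conclusion

Regularity of the pencil, full rank, an exact steady state and convergence under refinement do not together imply that the computed eigenvalues are physical. For (4), with Fourier features on equispaced points, the threshold $a_*(\gamma)$ separates convergence to the true spectrum from convergence to a backward heat spectrum.

Our results concern the untruncated method in exact arithmetic. They show that removing the truncation, raising the precision or, for $M\ge N$, orthogonalizing the basis cannot by itself make the solver reliable. They do not cover a fixed truncation tolerance, or slopes growing linearly with $N$. Both are used in the experiments of [1], which we therefore do not contradict. The critical case $a=a_*(\gamma)$ remains open, as does the limit for a fixed logistic law on equispaced points.

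## Appendix A. Proofs of Proposition 1 and Corollary 2

The operator, the grid and the space (1) are invariant under reflection, so even and odd functions decouple. Fix a parity, write $\lambda=\nu^2$, and define:

| Parity | $n$ | $Y_\lambda(s)$ | $g(\lambda)$ | $\iota$ |
|---|---|---|---|---|
| even | $N-2$ | $\cosh\nu s$ | $\nu\sin(\pi\nu/2)$ | $1$ |
| odd | $N-1$ | $\nu^{-1}\sinh\nu s$ | $\cos(\pi\nu/2)$ | $\mathrm i$ |

Put $d(\lambda)=Y_\lambda(S)$. The functions $g$ and $d$ are entire in $\lambda$ and have simple zeros. Over the two parities, the zeros of $g$ list $\Sigma_{\rm gh}$ once, and the zeros of $d$ list $\Sigma_{\rm ph}$ once.

Let $V'$ be the part of $V$ with the chosen parity. Let $\mathbb P$ be the polynomials of that parity and degree at most $n$. Both spaces have dimension $N/2$, and $n\le m+1$. Since

$$\mathcal Lx^k=k^2x^k+a^2k(k-1)x^{k-2},$$

the operator $\mathcal L-\lambda$ maps $\mathbb P$ to itself. Its determinant there is $\prod_k(k^2-\lambda)$, taken over $k\le n$ of the chosen parity.

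### A.1 Recovering the boundary value from the residual

Expressing the boundary condition through the residual is the device used for Chebyshev collocation in [16]. Define

$$\mathcal E_\lambda f=\int_0^S\frac{\sinh\nu(S-s)}{\nu}f(a\sinh s)\,ds,\qquad \mathcal I_\lambda f=\iota\int_0^{\pi/2}\cos\big(\nu(\tfrac\pi2-\phi)\big)f(\mathrm ia\sin\phi)\,d\phi .$$

**Lemma 4.** *Let $u$ be entire and of the chosen parity, let $f=(\mathcal L-\lambda)u$, and suppose $g(\lambda)\ne0$. Then, for $s\in\mathbb C$,*

$$u(a\sinh s)=-\frac{\mathcal I_\lambda f}{g(\lambda)}Y_\lambda(s)+\int_0^s\frac{\sinh\nu(s-t)}{\nu}f(a\sinh t)\,dt.\tag{7}$$

*In particular $u(1)=\mathcal G_\lambda f$, where $\mathcal G_\lambda=\mathcal E_\lambda-\dfrac{d(\lambda)}{g(\lambda)}\mathcal I_\lambda$.*

*Proof.* Variation of constants gives (7) with some coefficient $b$ in front of $Y_\lambda$. The derivative of $u(a\sinh s)$ vanishes at $s=\mathrm i\pi/2$, because $\cosh(\mathrm i\pi/2)=0$. Differentiating the formula at that point gives $b\,g(\lambda)+\mathcal I_\lambda f=0$. ∎

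### A.2 Discrete orthogonal polynomials

Let $h=2/(m+1)$ and $\langle f_1,f_2\rangle=\sum_{i=1}^mf_1(x_i)f_2(x_i)$. Write $\|f\|$ for the Euclidean norm of the interior values. The monic Gram polynomials [20, §2.8] satisfy

$$p_{k+1}=xp_k-\beta_kp_{k-1},\qquad \beta_k=\frac{k^2(m^2-k^2)}{(4k^2-1)(m+1)^2}\in[0,\tfrac13],\qquad 1\le k\le m,\tag{8}$$

and $\|p_k\|^2=m\beta_1\cdots\beta_k$. Here $p_m=\prod_{i=1}^m(x-x_i)$ and $p_{m+1}=xp_m$.

For $k\le m$, write the zeros of $p_k$ as $z_i=1-hy_i$, with $y_1<\dots<y_k$. If $k<m$, they lie in $(x_1,x_m)$, and any two are strictly separated by a grid point [20, §§3.3, 3.41]. If $k=m$, they are the interior grid points. In both cases,

$$y_i\ge i.\tag{9}$$

Set

$$\mathsf e_k=\int_0^S(S-s)\,|p_k(a\sinh s)|\,ds,\qquad \mathsf i_k=\mathcal I_0p_k=\pm\int_0^{\pi/2}|p_k(\mathrm ia\sin\phi)|\,d\phi,$$

where $\iota$ is taken according to the parity of $k$. The last identity holds because the zeros are real and symmetric.

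**Lemma 5.** *Let $k\le m+1$ and $k/m\to t\in(0,1]$. Then, locally uniformly in $\lambda$,*

$$\mathcal E_\lambda p_k=(1+o(1))\mathsf e_k,\qquad \mathcal I_\lambda p_k=(1+o(1))\mathsf i_k .$$

*Moreover, with $Q(t)=\int_0^t\log(\frac12\sqrt{1-\theta^2})\,d\theta$,*

$$\tfrac1m\log\mathsf e_k\to Q(t)+E(t),\qquad \tfrac1m\log|\mathsf i_k|\to Q(t)+I(t),$$

*and $\frac1m\log\|p_k\|\to Q(t)$ if $k<m$.*

*Proof.* The last limit is a Riemann sum, by (8). For $k\le m$ we show that the two integrals concentrate at $x=1$ and $x=\mathrm ia$, respectively. The case $k=m+1$ then follows from $k=m$, since the extra factor $x$ is bounded and nonzero at those points.

*Step 1: The limiting potential.* The zeros of $p_k$ are the eigenvalues of the Jacobi matrix of (8). Taking traces of its powers shows that $\frac1m\sum_i\delta_{z_i}$ converges weakly to $\int_0^t\omega_\theta\,d\theta$, where $\omega_\theta$ is the arcsine law on $|x|\le\sqrt{1-\theta^2}$. This is the theorem of Kuijlaars and Van Assche [17] for the recurrence (8).

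Let $U(z)$ be the integral of $\log|z-x|$ against the limit measure. For the arcsine law on $[-b,b]$, this integral equals $\log(b/2)$ on $[-b,b]$. It exceeds that value by $\operatorname{arcosh}(z/b)$ at $z>b$, and by $\operatorname{arsinh}(y/b)$ at $z=\mathrm iy$, $y>0$. Hence

$$U(1)=Q(t)+E(t),\qquad U(\mathrm ia)=Q(t)+I(t),\qquad \max_{[0,1-\delta]}U<U(1)\quad(0<\delta<1).$$

Weak convergence gives $\frac1m\log|p_k|\to U$ off $[-1,1]$. The same holds at $1$, because by (9) the zeros within $\delta$ of $1$ contribute $O(\delta\log(1/\delta))$. Upper semicontinuity of the logarithm gives

$$\limsup\tfrac1m\log\max_{[0,1-\delta]}|p_k|\le\max_{[0,1-\delta]}U.$$

Thus $|p_k|/p_k(1)$ is exponentially small on $[0,1-\delta]$.

*Step 2: The imaginary segment.* We have $|p_k(\mathrm iy)|^2=\prod_i(y^2+z_i^2)$. For $0\le y<y'\le a$, this gives

$$\frac{|p_k(\mathrm iy)|}{|p_k(\mathrm iy')|}\le\Big(\frac{1+y^2}{1+y'^2}\Big)^{k/2}.$$

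So $\mathsf i_k$ concentrates at $\phi=\pi/2$, where the cosine kernel equals $1$. Its exponential rate is $U(\mathrm ia)$.

*Step 3: The last grid cell.* Put $H(y)=\sum_{y_i\ge y}1/y_i$ and $H=H(1)$. By (9),

$$H\le1+\log m,\qquad H(y)\ge H-1-\log y\quad(y\ge1).$$

Since $\int(1-x)^{-1}d\omega_\theta=1/\theta$ is not integrable at $\theta=0$, Step 1 shows that $\liminf_mH(\delta/h)\to\infty$ as $\delta\to0$. Hence $H\to\infty$, and we may fix $\delta$ with $H(\delta/h)\ge2$ for large $m$.

Suppose exactly $j$ of the $y_i$ are less than $y$. By (9), their factors in the following product contribute at most $y^j/j!\le e^y$. Therefore

$$F(y):=\frac{|p_k(1-hy)|}{p_k(1)}=\prod_i\Big|1-\frac y{y_i}\Big|\le e^{y-yH(y)}.$$

For large $m$, it follows that $F(y)\le e^{-yH/2}$ on $[1,H]$ and $F(y)\le e^{-y}$ on $[H,\delta/h]$. By Step 1, $F$ is exponentially small in $m$ on $[\delta/h,1/h]$. Consequently

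$$\int_1^{1/h}yF(y)\,dy=o(H^{-2}).$$

On $[0,\frac12]$ we have $F(y)\ge e^{-2Hy}$, so $\int_0^1yF(y)\,dy\ge H^{-2}/C$.

The measure $(S-s)\,ds$ is comparable to $(1-x)\,dx$ on $[0,1]$. Thus the cell $[1-h,1]$ carries all but a fraction $o(1)$ of $\mathsf e_k$, and

$$h^2H^{-2}p_k(1)/C\le\mathsf e_k\le Cp_k(1).$$

On that cell $p_k\ge0$, and the kernel of $\mathcal E_\lambda$ is $(1+o(1))(S-s)$. Both claims about $\mathsf e_k$ follow. ∎

### A.3 Residuals of Fourier features

**Lemma 6.** *Let $\mathcal K\subset\mathbb C\setminus\Sigma_{\rm gh}$ be compact, and suppose $\varepsilon=N^{-2}\sum_j\alpha_j^2$ is sufficiently small. For $\lambda\in\mathcal K$ and $u\in V'$, one can write*

$$(\mathcal L-\lambda)u=f^0+p_nr,\qquad f^0=\sum_{k\le n}f_kp_k\in\mathbb P,\qquad \max_{|z|\le1+a}|r|\le C\varepsilon\max_k|f_k|,$$

*with $r$ entire. The map $u\mapsto f^0$ is a linear bijection from $V'$ onto $\mathbb P$. The constant $C$ and the required smallness depend only on $a$ and $\mathcal K$.*

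*Proof.* Let $\omega=x^{N-n}p_n$, which is even and monic of degree $N$. Divide each entire function as $f=f^0+\omega f^1$, with $\deg f^0<N$. This division preserves parity.

Let $\|\cdot\|_R$ be the normalized $L^2$ norm on $|z|=R>1$. The splitting $f/\omega=f^0/\omega+f^1$ separates negative from nonnegative powers, so it is orthogonal. Since $\operatorname{Re}\frac z{z-x}\ge\frac12$ for $|x|\le1<|z|$, we also have

$$|\omega(tz)|\ge\Big(\frac{1+t}2\Big)^N|\omega(z)|,\qquad t\ge1,\quad |z|>1.\tag{10}$$

*Step 1: For fixed $R>1$, small $\varepsilon$ and $u\in V$,*

$$\|u^1\|_R\le C_R\,\varepsilon\,\|u^0/\omega\|_R.\tag{11}$$

Let $\varphi$ be a polynomial in $1/z$ without constant term, and put $\Phi_0=\varphi/\omega=O(z^{-N-1})$. For $1\le l\le N$, its $l$-fold primitive vanishing at infinity is

$$\Phi_l(z)=\frac{(-z)^l}{(l-1)!}\int_1^\infty(t-1)^{l-1}\Phi_0(tz)\,dt .$$

We have $\|\varphi(t\,\cdot)\|_R\le t^{-1}\|\varphi\|_R$. Minkowski's inequality and (10) therefore give

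$$\frac{\|\omega\Phi_l\|_R}{\|\varphi\|_R}\le\frac{R^l}{(l-1)!}\int_1^\infty(t-1)^{l-1}\Big(\frac{1+t}2\Big)^{-N-1}dt=(2R)^l\frac{(N-l)!}{N!}\le\Big(\frac{2eR}N\Big)^l .$$

Write the differential equation in (1) as $\sum_jb_ju^{(N-2j)}=0$, where $b_0=1$ and $b_j\ge0$. Multiplying by $\Phi_N$ and integrating by parts around the circle gives

$$\oint\frac u\omega\,\varphi\,dz=-\sum_{j\ge1}b_j\oint\frac u\omega\,(\omega\Phi_{2j})\,dz .$$

The left side equals $\oint u^1\varphi\,dz$. Taking the supremum over $\|\varphi\|_R=1$ yields

$$\|u^1\|_R\le\sum_{j\ge1}b_j\Big(\frac{2eR}N\Big)^{2j}\|u/\omega\|_R\le\big(e^{4e^2R^2\varepsilon}-1\big)\|u/\omega\|_R .$$

This implies (11). From now on, let $R=3+a$.

*Step 2: For $p\in\mathbb P$ and $\lambda\in\mathcal K$,*

$$N^2\|p/\omega\|_{4R}\le C\,\|((\mathcal L-\lambda)p)/\omega\|_R.\tag{12}$$

Normalize $f=(\mathcal L-\lambda)p$ by $\|f/\omega\|_R=1$. The Laurent series of $f/\omega$ gives $|f|\le|\omega|$ on $|z|\ge2R$. Hence $|f|\le(2R+1)^N$ on $|z|\le2R$.

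For $|z|=4R$ off the imaginary axis, apply (7) along the image of $[0,z]$ under $x\mapsto\operatorname{arsinh}(x/a)$. This path has length at most $\int_0^{4R}|t^2-a^2|^{-1/2}dt<\infty$. The term containing $\mathcal I_\lambda f$ and the part $[0,z/2]$ contribute at most $C(2R+1)^N$. At a point $x\in[z/2,z]$, the kernel is $O(|z-x|)$. Using (10),

$$|p(z)|\le C(2R+1)^N+C|\omega(z)|\int_1^2(t-1)\Big(\frac{1+t}2\Big)^{-N}dt\le CN^{-2}|\omega(z)|,$$

since $|\omega(z)|\ge(4R-1)^N$. This proves (12).

*Step 3: Conclusion.* Write $f=(\mathcal L-\lambda)u=\tilde f+\tilde e$, where $\tilde f=(\mathcal L-\lambda)u^0\in\mathbb P$ and $\tilde e=(\mathcal L-\lambda)(\omega u^1)$. On $|z|=R$ we have $|\omega'/\omega|\le N$ and $|\omega''/\omega|\le N^2$. Cauchy's estimates, (11) at radius $4R$, and (12) give

$$\|\tilde e/\omega\|_R\le CN^2\|u^1\|_{4R}\le C\varepsilon\|\tilde f/\omega\|_R .$$

By orthogonality, for small $\varepsilon$,

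$$\|f^0/\omega\|_R\ge\tfrac12\|\tilde f/\omega\|_R,\qquad \|f^1\|_R\le C\varepsilon\|f^0/\omega\|_R.$$

If $f^0=0$, then $u^0=0$ by (12) and $u^1=0$ by (11). Equality of dimensions gives bijectivity.

Finally, induction in (8) gives $|p_{k+1}/p_k|\ge2$ on $|z|=R$. Hence $\|f^0/\omega\|_R\le2\max_k|f_k|$. Take $r=x^{N-n}f^1$ and apply Cauchy's estimate. ∎

### A.4 Proof of Proposition 1

The matrix $\mathbf A_\sigma^\top\mathbf A_\lambda$ is block diagonal by parity. Its block on $V'$ represents the bilinear form

$$\langle(\mathcal L-\lambda)u,(\mathcal L-\sigma)v\rangle+2u(1)v(1).\tag{13}$$

Let $\chi_{V'}(\lambda)$ be its determinant in a basis independent of $\lambda$.

Fix a circle $\Gamma$ avoiding both spectra, and put $\mathcal K=\Gamma\cup\{\sigma\}$. Set $\kappa=1$ in case (a) and $\kappa=-d/g$ in case (b). Then $\kappa$ is bounded away from zero on $\mathcal K$. All estimates below are uniform on $\mathcal K$.

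*Step 1: The rectangular case $n<m$.* Index vectors by $k\le n$ of the chosen parity, and let

$$\mathbf e=(\mathsf e_k/\|p_k\|)_k,\qquad \mathbf i=(\mathsf i_k/\|p_k\|)_k .$$

For $k\le m/2$, their entries are at most $C^{k+1}$ in modulus. The functions $E$ and $I$ are strictly increasing from zero. Applying Lemma 5 along subsequences therefore gives

$$\tfrac1m\log|\mathbf e|\to E(\gamma),\qquad \tfrac1m\log|\mathbf i|\to I(\gamma).$$

It also shows that the entries with $k<n/2$ are negligible, and that the relative errors in Lemma 5 are uniform for $n/2\le k\le n$.

Let $\mathbf z=\mathbf e$ in case (a) and $\mathbf z=\mathbf i$ in case (b). This vector is real, its norm tends to infinity, and it exponentially dominates the other one. Since always $|\mathcal E_\lambda p_k|\le C\mathsf e_k$ and $|\mathcal I_\lambda p_k|\le C|\mathsf i_k|$, we obtain

$$\big(\mathcal G_\lambda p_k/\|p_k\|\big)_k=\kappa(\lambda)\mathbf z+o(|\mathbf z|).\tag{14}$$

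By Lemma 6, the numbers $\xi_k=f_k\|p_k\|$ are coordinates on $V'$. Since $\|p_k\|$ decreases with $k$, we have $\max_k|f_k|\le|\boldsymbol\xi|/\|p_n\|$. Therefore

$$\|p_nr\|\le C\varepsilon|\boldsymbol\xi|,\qquad |\mathcal G_\lambda(p_nr)|\le C\varepsilon\,\frac{\mathsf e_n+|\mathsf i_n|}{\|p_n\|}\,|\boldsymbol\xi|\le C\varepsilon|\mathbf z||\boldsymbol\xi| .$$

Use these coordinates for $u$, and the corresponding coordinates at $\sigma$ for $v$. By Lemma 4 and (14), the form (13) has the matrix

$$\mathbf I+\mathbf R+2\big(\kappa(\sigma)\mathbf z+o(|\mathbf z|)\big)\big(\kappa(\lambda)\mathbf z+o(|\mathbf z|)\big)^\top,\qquad \|\mathbf R\|_2\le C\varepsilon .$$

Its determinant is

$$\det(\mathbf I+\mathbf R)\,\Big[1+2|\mathbf z|^2\big(\kappa(\lambda)\kappa(\sigma)+o(1)\big)\Big].\tag{15}$$

This is nonzero for large $N$, so $\chi_{V'}$ has no zero on $\mathcal K$.

When $V'=\mathbb P$, we have $\mathbf R=0$. The change to the coordinates $\boldsymbol\xi$ then has determinant proportional to $\prod_k(k^2-\lambda)$. Thus, for some constant $C_N\ne0$,

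$$\chi_{\mathbb P}(\lambda)=C_N\big(\kappa(\lambda)+o(1)\big)\prod_k(k^2-\lambda).\tag{16}$$

*Step 2: The square case $n\in\{m,m+1\}$.* Here $\gamma=1$ and $p_n$ vanishes on the interior grid. The $p_k$ with $k\le n-2$ of the chosen parity form a basis of the interior grid functions of that parity. The corresponding block of $\mathbf A_\lambda$ is therefore square.

Suppose $u$ lies in its kernel. Then $f^0=f_np_n$, and Lemmas 4–6 give

$$0=u(1)=f_n\,z\,\big(\kappa(\lambda)+o(1)\big),$$

where $z=\mathsf e_n$ in case (a) and $z=\mathsf i_n$ in case (b). Hence $f_n=0$ and $u=0$. Again $\chi_{V'}$ has no zero on $\mathcal K$.

When $V'=\mathbb P$, the determinant of the block is proportional to $(\mathcal G_\lambda p_n)\prod_k(k^2-\lambda)$. So (16) holds in this case too.

*Step 3: Counting.* Nonvanishing at $\lambda=\sigma$ for both parities proves that $\mathbf A_\sigma$ has full column rank.

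Replace each $\alpha_j$ by $t\alpha_j$, for $0\le t\le1$. The basis of (1) defined by initial conditions at $0$ depends continuously on $t$, and the estimates above are uniform in $t$. Hence $\chi_{V'}$ and $\chi_{\mathbb P}$ have the same number of zeros inside $\Gamma$.

For large $N$, the product in (16) has the same zeros as $g$ inside $\Gamma$. By the argument principle, $\chi_{\mathbb P}$ has as many zeros there as $\kappa g$. This function is $g$ in case (a) and $-d$ in case (b). Adding the two parities gives the required count.

Finally, if a circle meets only the spectrum that is not the limit, compare it with slightly smaller and larger circles. ∎

### A.5 Proof of Corollary 2

The partial fraction expansion of the logistic function gives

$$\psi(z)=\tfrac12+\sum_{l\text{ odd}}t_lz^l,\qquad |t_l|=2\sum_{j\ge1,\ j\text{ odd}}(j\pi)^{-l-1}\ge2\pi^{-l-1}.\tag{17}$$

Fix an even $N$, write $\alpha_j=\alpha_U\tilde\alpha_j$, and let $\alpha_U\to0$. The coefficient of $x^k$ in $\psi_j$ has the leading term

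$$\tfrac12\quad(k=0),\qquad t_k\tilde\alpha_j^k\alpha_U^k\quad(k\text{ odd}),\qquad -(k+1)t_{k+1}\tilde\alpha_j^{k+1}c_j\,\alpha_U^{k+1}\quad(k\ge2\text{ even}).$$

These are distinct monomials in $(\tilde\alpha_j,c_j)$. After the powers of $\alpha_U$ are removed, their matrix for $0\le k<N$ is therefore almost surely invertible. It follows that the matrix of the first $N$ Taylor coefficients has an inverse of size $O(\alpha_U^{1-N})$.

The Taylor remainders are $O(\alpha_U^{N+1})$ in $C^2[-1,1]$. So $V$ has a basis $x^k+O(\alpha_U^2)$, $0\le k<N$. In this basis, $\chi$ converges almost surely to its counterpart for polynomials. For large $N$, that counterpart is nonzero at $\sigma$, by Proposition 1.

By Hurwitz's theorem, we can choose $\bar\alpha_N$ so that the following holds with probability at least $1-N^{-2}$ for each $\alpha_U\le\bar\alpha_N$. The matrix $\mathbf A_\sigma$ has full rank, and in some disc about $0$ of radius at least $N$ the two sets of zeros match to within $1/N$. The Borel–Cantelli lemma and Proposition 1 complete the proof. ∎

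## Appendix B. Proof of Proposition 3

We use the following standard consequence of Cartan's minimum modulus theorem [21, Lecture 11].

**Cartan's estimate.** *Let $\mathcal D\subset\mathbb C$ be a domain containing a compact set $\mathcal C$ and a compact real interval $J$, and let $\varepsilon>0$. There is $C'$ with the following property. If $F$ is holomorphic with $|F|\le1$ on $\mathcal D$, and $\max_{\mathcal C}|F|\ge e^{-t}$ for some $t\ge1$, then $|F|\ge e^{-C't}$ on $J$ outside a set of length $\varepsilon$.*

**Lemma 7.** *Let $\ell\ne0$ be a linear combination of the Hermite interpolation functionals at $n\ge2$ points of $[-1,1]$, counted with multiplicity. Put $\|\ell\|=\max_{l<n}|\ell(x^l)|$. For every $\varepsilon>0$ there is $C=C(\alpha_U,\varepsilon)$ such that a feature (2) satisfies*

$$\Pr\big(|\ell(\psi_1)|\le C^{-n}\|\ell\|\big)\le\varepsilon .$$

*Proof.* Normalize $\|\ell\|=1$. Newton's interpolation formula gives

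$$|\ell(f)|\le\sum_{j<n}2^j\max_{[-1,1]}|f^{(j)}|/j!.$$

Also $|\psi|\le1$ on $|\operatorname{Im}z|\le\pi/2$. For $c\in[-1,1]$, the function $F_c(\alpha)=\ell(\psi(\alpha(\cdot-c)))$ is therefore holomorphic and bounded by $C^n$ on the rectangle $|\operatorname{Re}\alpha|<\alpha_U+1$, $|\operatorname{Im}\alpha|<\frac12$.

Let $l$ be the odd member of $\{n-1,n\}$. The coefficient of $\alpha^l$ in $F_c$ is $t_lG(c)$, where $G(c)=\ell((x-c)^l)$. The polynomial $G$ has a coefficient of modulus at least $1$, so its maximum on the unit disc is at least $1$. It is bounded by $C^n$ on $|c|<2$. Cartan's estimate gives $|G(c)|\ge C^{-n}$, except with probability $\varepsilon/2$.

For the remaining values of $c$, (17) and Cauchy's estimate give $\max_{|\alpha|\le1/4}|F_c|\ge C^{-n}$. A second application of Cartan's estimate, now to $F_c$, proves the lemma. ∎

*Proof of Proposition 3.* Below, $C$ may depend on $\alpha_U,\gamma,\Lambda,\eta,K$, but not on $a$ or $m$. The inequalities hold for $m$ large in terms of $a$. Factors that depend on $a$ but not on $m$ can thus be absorbed into $C^m$.

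Fix $k\le K$, and let $\omega=\prod_{i=1}^m(x-x_i)$.

*Step 1: An approximate left null vector.* With $T_k$ the Chebyshev polynomial, define

$$u_k(x)=\mathrm i^kT_k\Big(\frac x{\mathrm ia}\Big),\qquad \ell_k(f)=\mathrm i^{-k}\,\frac{2-\delta_{k0}}\pi\int_0^\pi f(\mathrm ia\cos\phi)\cos k\phi\,d\phi .$$

The polynomial $u_k$ is real, and $\ell_k$ is real on real polynomials. Since $\mathcal L=-\partial_\phi^2$, we have $\mathcal Lu_k=k^2u_k$ and $\ell_k(u_k)=1$. Moreover, $\ell_k((\mathcal L-k^2)f)=0$ for every $f$ holomorphic near $[-\mathrm ia,\mathrm ia]$.

Let $\Pi$ denote polynomial interpolation at the interior points. Define $\mathbf q\in\mathbb R^M$, with zero boundary entries, by $\sum_iq_if(x_i)=\ell_k(\Pi f)$. The $j$-th entry of $\mathbf q^\top\mathbf A_{k^2}$ is then $\ell_k(\Pi f_j-f_j)$, where $f_j=(\mathcal L-k^2)\psi_j$.

The $f_j$ are holomorphic and bounded by $C$ within distance $\delta=\min(1,1/\alpha_U)$ of $[-1,1]$. For $a\le\delta/2$, Hermite's remainder formula gives $|\Pi f_j-f_j|\le C\delta^{-m}|\omega|$ on $[-\mathrm ia,\mathrm ia]$. On that segment,

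$$|\omega|\le\prod_{i=1}^ma\cosh s_i\le(ae^{S/2})^m\le(3a)^{m/2},$$

because $\sum_{i=1}^m|s_i|\le mS/2$ and $e^S\le3/a$. Since $N=O(m)$, we conclude that

$$|\mathbf q^\top\mathbf A_{k^2}|\le(C\sqrt a)^m.\tag{18}$$

*Step 2: A family of large functionals.* For $\mathbf y\in\mathbb R^M$, define

$$\ell_{\mathbf y}(f)=\sum_{i=1}^m\Big[q_if(x_i)-y_i\big((\mathcal L-k^2)f\big)(x_i)\Big]-y_0f(-1)-y_{m+1}f(1).$$

Its values on the features are the entries of $\mathbf q^\top\mathbf B\mathbf\Psi-\mathbf y^\top\mathbf A_{k^2}$. It has the form required by Lemma 7, with $n=3m+2$.

Let $v=u_k-\omega^3l$, where the linear polynomial $l$ is chosen so that $v(\pm1)=0$. The polynomials $v$ and $u_k$ agree to second order at the interior points. Thus $\ell_{\mathbf y}(v)=1$ for every $\mathbf y$, once $m>k$.

Convexity of $\sinh$ on $[0,S]$ gives $|x_i|\le|s_i|/S$. Pairing symmetric points, we find

$$|\omega(\pm1)|\ge m!\,\Big(\frac2{m+1}\Big)^m\ge(2/e)^m .$$

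The moduli of the coefficients of $v$ therefore sum to at most $C^m$. Since $\deg v<n$, it follows that $\|\ell_{\mathbf y}\|\ge C^{-m}$ for all $\mathbf y$.

*Step 3: A bound uniform in $\mathbf y$.* We use the counting argument of scenario optimization [18]. Choose $\varepsilon=\varepsilon(\gamma)$ so that $2^N\varepsilon^{N-M}\le e^{-2M}$ for large $M$. By Step 2 and Lemma 7, there is $t_0=C^{-m}$ such that $\Pr(|\ell_{\mathbf y}(\psi_j)|\le t_0)\le\varepsilon$ for each fixed $\mathbf y$.

Suppose that the polyhedron

$$\{\mathbf y\in\mathbb R^M:\ |\ell_{\mathbf y}(\psi_j)|\le t_0\text{ for all }j\}$$

is nonempty. By the optimality conditions and Carathéodory's theorem for cones, its point of least norm is also the point of least norm for the constraints of some $M$ features.

For a fixed set of $M$ features, that point is independent of the other $N-M$ features. It satisfies all their constraints with probability at most $\varepsilon^{N-M}$. A union bound shows that the polyhedron is empty with probability at least $1-e^{-2M}$. On this event,

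$$\operatorname{dist}\big(\mathbf q^\top\mathbf B\mathbf\Psi,\ \text{row space of }\mathbf A_{k^2}\big)\ge C^{-m}.\tag{19}$$

*Step 4: The volume nearly vanishes.* Let $\mathbf W(\lambda)$ be the exterior product of the rows of $\mathbf A_\lambda$. It is a vector polynomial of degree at most $m$, with real coefficients. Its coefficient of $\lambda^m$ is, up to sign, the exterior product of the rows of $\mathbf\Psi$. This is almost surely nonzero, because by Lemma 7 a column of $\mathbf\Psi$ lies in any fixed hyperplane with probability zero.

We claim that

$$|\mathbf W(k^2)|\le(C\sqrt a)^m\,|\mathbf W'(k^2)|.\tag{20}$$

We may assume $\mathbf W(k^2)\ne0$. Multiplying the pencil on the left by a constant invertible matrix only rescales $\mathbf W$. So we may assume that the rows $\mathbf a_1,\dots,\mathbf a_M$ at $\lambda=k^2$ are orthonormal, with the first row obtained from the combination $\mathbf q/|\mathbf q^\top\mathbf A_{k^2}|$.

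By (18) and (19), the derivative of the first row has a component of length at least $(C\sqrt a)^{-m}$ orthogonal to all the $\mathbf a_i$. Let $\mathbf n$ be its unit direction. Take the inner product of $\mathbf W'(k^2)$ with the unit vector $\mathbf n\wedge\mathbf a_2\wedge\dots\wedge\mathbf a_M$. Only the term that differentiates the first row survives, and (20) follows.

*Step 5: A nearby computed eigenvalue.* Let $w>0$ be the maximum of $|\mathbf W|$ on $|\lambda-k^2|\le1$, attained at $\lambda_1$. Cauchy's estimate and the maximum principle give

$$|\mathbf W'(k^2)|\le w,\qquad |\mathbf W(\sigma)|\le\max(1,|\sigma-k^2|)^m\,w\quad(\sigma\in\mathbb C).$$

By the Cauchy–Binet formula, the determinant in (3) is the bilinear product $\chi(\lambda,\sigma)=\mathbf W(\lambda)\cdot\mathbf W(\sigma)$. Thus (20) gives

$$|\chi(k^2,\sigma)|\le(C\sqrt a)^mw^2,\qquad \sigma\in[-\Lambda,\Lambda].\tag{21}$$

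The polynomial $\chi(\lambda_1,\cdot)$ equals $w^2$ at $\overline{\lambda_1}$, and it is bounded by $C^mw^2$ on $|\sigma|<\Lambda+K^2+2$. By Cartan's estimate,

$$|\chi(\lambda_1,\sigma)|\ge C^{-m}w^2\tag{22}$$

for all $\sigma\in[-\Lambda,\Lambda]$ outside a set of length $\eta/(K+1)$. For these shifts $\mathbf W(\sigma)\ne0$, so $\mathbf A_\sigma$ has full row rank.

If $\chi(\cdot,\sigma)$ had no zero within $\eta$ of $k^2$, factoring it would give

$$|\chi(\lambda_1,\sigma)|\le(1+1/\eta)^m|\chi(k^2,\sigma)|.$$

This contradicts (21) and (22) once $a$ is sufficiently small. Taking the union of the exceptional events and the exceptional shifts over $0\le k\le K$ completes the proof. ∎

## References

[1] G. Fabiani, M. E. Kavousanakis, C. Siettos, I. G. Kevrekidis, Stability and bifurcation analysis of nonlinear PDEs via random projection-based PINNs: a Krylov–Arnoldi approach, arXiv:2603.21568 (2026).

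[2] G. Fabiani, F. Calabrò, L. Russo, C. Siettos, Numerical solution and bifurcation analysis of nonlinear partial differential equations with extreme learning machines, J. Sci. Comput. 89 (2021).

[3] A. Rahimi, B. Recht, Random features for large-scale kernel machines, Adv. Neural Inf. Process. Syst. 20 (2007).

[4] P. Ming, H. Yu, Spectral convergence of random feature method in one dimension, arXiv:2507.07371 (2025).

[5] P. Ming, H. Yu, Spectral convergence of random feature method in multiple dimensions, arXiv:2609.03401 (2026).

[6] J. Linghu, Y. Wang, Residual-Christoffel sampling for random feature collocation of linear PDEs, arXiv:2607.13382 (2026).

[7] B. Hashemi, Y. Nakatsukasa, L. N. Trefethen, Rectangular eigenvalue problems, Adv. Comput. Math. 48 (2022); arXiv:2112.13698.

[8] C. Runge, Über empirische Funktionen und die Interpolation zwischen äquidistanten Ordinaten, Z. Math. Phys. 46 (1901) 224–243.

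[9] J. P. Boyd, F. Xu, Divergence (Runge phenomenon) for least-squares polynomial approximation on an equispaced grid and Mock-Chebyshev subset interpolation, Appl. Math. Comput. 210 (2009) 158–168.

[10] E. A. Rakhmanov, Bounds for polynomials with a unit discrete norm, Ann. of Math. 165 (2007) 55–88.

[11] R. B. Platte, L. N. Trefethen, A. B. J. Kuijlaars, Impossibility of fast stable approximation of analytic functions from equispaced samples, SIAM Rev. 53 (2011) 308–318.

[12] P.-Y. Wu, Numerical stability of extended-domain spectral collocation: floating-point regularization and an equilibrium law for the frame constants, arXiv:2610.13222 (2026).

[13] R. B. Platte, T. A. Driscoll, Eigenvalue stability of radial basis function discretizations for time-dependent problems, Comput. Math. Appl. 51 (2006) 1251–1268.

[14] D. Boffi, Finite element approximation of eigenvalue problems, Acta Numer. 19 (2010) 1–120.

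[15] F. Calogero, Lagrangian interpolation and differentiation, Lett. Nuovo Cimento 35 (1982) 273–278.

[16] D. Gottlieb, L. Lustman, The spectrum of the Chebyshev collocation operator for the heat equation, SIAM J. Numer. Anal. 20 (1983) 909–921.

[17] A. B. J. Kuijlaars, W. Van Assche, The asymptotic zero distribution of orthogonal polynomials with varying recurrence coefficients, J. Approx. Theory 99 (1999) 167–197.

[18] G. C. Calafiore, M. C. Campi, The scenario approach to robust control design, IEEE Trans. Automat. Control 51 (2006) 742–753.

[19] M. G. Crandall, P. H. Rabinowitz, Bifurcation from simple eigenvalues, J. Funct. Anal. 8 (1971) 321–340.

[20] G. Szegő, Orthogonal Polynomials, 4th ed., American Mathematical Society, 1975.

[21] B. Ya. Levin, Lectures on Entire Functions, American Mathematical Society, 1996.
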